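\documentclass{article}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\FA}{\hat F^A}
\newcommand{\FB}{\hat F^B}
\newcommand{\Haj}{\hat\mu_{\rm Haj}}
\newcommand{\opt}{\hat\mu_{\rm opt}}
\newcommand{\Vopt}{V_{\rm opt}}
\newcommand{\Mp}{\mathcal M_\pi}
\newcommand{\Mm}{\mathcal M_m}
\newcommand{\CC}{\mathcal C}
\newcommand{\eps}{\epsilon}
\newcommand{\Var}{{\rm Var}}
\newcommand{\Cov}{{\rm Cov}}

\title{The efficiency bound for doubly robust integration of unlinked probability and nonprobability surveys}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
When an outcome is measured in both a probability survey and a nonprobability sample, its population mean can be estimated by a weighted average of a H\'ajek estimator and a doubly robust (DR) estimator. Seaman et al.\ derived the best such average and showed that it is at most twice as efficient as its better component. We remove the restriction to weighted averages. We construct an estimator that needs neither record linkage nor a sampling frame, and whose confidence intervals are valid if either the selection model or the outcome model is correct. We prove that no regular DR estimator has smaller asymptotic variance, whether one model or both are correct. The lower bound holds for stratified two-stage sampling without replacement with categorical data, and for stratified multistage sampling with replacement with general data, informative weights and intra-cluster dependence. The ceiling of two is replaced by the sharp constant $(1+\sqrt\kappa)^2/(2\sqrt\kappa)$, where $\kappa$ measures how much the relative precision of the two samples varies with the covariates. The gain over the best weighted average is therefore unbounded.
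\end{abstract}

\section{Introduction}

Nonprobability samples are cheap and often large, but their members select themselves. A probability survey of the same population can be used to correct for this. The doubly robust (DR) estimators of Chen et al.\ (2020)~\cite{CLW} do so by means of a selection model and an outcome model, and are consistent if either is correct. They take outcomes from the nonprobability sample alone. When the probability survey has measured the outcome too, one would like to use both sets of outcomes as efficiently as possible.

Gao and Yang (2023)~\cite{GY} and Seaman et al.\ (2025)~\cite{Seaman} use a weighted average of a DR estimator and an estimator based on the probability survey. Seaman et al.\ derive the optimal weight for general designs and for domain means. When both models are correct, they show that the best average is at most $2/(1+G)$ times as efficient as its better component, where $G$ is the share of the probability survey estimator's variance that is due to the covariates. This is optimality within a one-parameter family. It leaves open how small the variance of a DR estimator can be, and whether the factor of two belongs to the problem or only to the family.

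Efficiency bounds are known in several neighbouring settings. The closest is that of Morikawa and Kim (2026)~\cite{MK}, who assume independent individuals, Poisson sampling, covariates known for the whole population, known overlap between the samples, and a correct selection model, which may involve the outcome. Chiba and Morikawa (2026)~\cite{CM} allow complex designs, but treat one non-informative sample from a population of independent individuals with known covariates. For independent, identically distributed (iid) samples that share a conditional mean or distribution, bounds are given in \cite{LMLZ,LL,XSW}. There the efficient combining weight depends on the covariates, as do the blending weights of Robbins et al.\ (2021)~\cite{RGR}. None of these bounds covers unlinked samples with non-negligible sampling fractions, or outcomes that are dependent within clusters. In the missing data literature, DR estimators are classically efficient when both models are correct~\cite{RR}, and some have further optimality properties when only the selection model is~\cite{CTD,Tan}.

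In this article we find the bound and attain it. Sections~\ref{s:frame} and~\ref{s:contr} set out the framework and define a variance $\Vopt$. Section~\ref{s:est} constructs an estimator with this variance for general designs. It is never asymptotically less efficient than the corresponding estimators of Seaman et al. Section~\ref{s:bound} shows, for two standard classes of design, that $\Vopt$ is a lower bound for all regular DR estimators. Section~\ref{s:gain} gives the sharp replacement for $2/(1+G)$, and Section~\ref{s:disc} discusses limitations. The construction borrows from optimal regression estimation~\cite{Mont}, from the use of many moment conditions with regularisation~\cite{Cham,CF}, and from adaptive penalties for moment selection~\cite{CL}.

\section{Sampling framework}\label{s:frame}

Individual $i$ has covariates $X_i\in\mathbb R^d$, outcome $Y_i$ and domain indicator $S_i=S(X_i)$. The target is $\bar Y=\sum_iS_iY_i/\sum_iS_i$. The population, including any design variables, is generated at random, and individuals may be dependent. Sample A is a probability sample with inclusion probabilities $\pi_i^A$, which may depend on anything in the population. Given the population, individuals enter Sample B with probabilities $\pi^B(X_i,Y_i)$, independently of each other and of Sample A. We observe $(X,Y)$ in both samples, and design information only in Sample A. The samples are not linked.

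Let $n\to\infty$ index the sample sizes. Let $N$ be the population size or, if that is unknown or random, a non-random number of the same order. Put $f=n/N$ and $\pi^B=f\rho$. For a function $u(x,y)$, define
\[
F_N(u)=\frac1N\sum_iu(X_i,Y_i),\qquad
\FA(u)=\frac1N\sum_{i\in A}\frac{u(X_i,Y_i)}{\pi_i^A},\qquad
\FB(u)=\frac1n\sum_{i\in B}u(X_i,Y_i).
\]
The first two have expectation $F(u)$, say, and the third has expectation $F^B(u)=F(\rho u)$. We write $F(\cdot\mid X)$ and $F^B(\cdot\mid X)$ for conditional means under these finite measures. Let $\mu=F(Sy)/F(S)$, $\psi=S(y-\mu)/F(S)$ and $\Haj=\FA(Sy)/\FA(S)$.

We also allow an infinite population, denoted by $f=0$. Then $F_N=F$, $\bar Y=\mu$, $\FA$ is a weighted sum with expectation $F$, and Sample B is an independent Poisson process with intensity $nF^B$.

The selection model $\Mp$ and the outcome model $\Mm$ are
\begin{align*}
\Mp:&\quad \rho=\rho_\alpha:=\frac{\exp(\alpha^\top x^*)}{1+f\exp(\alpha^\top x^*)}\ \text{ for some }\alpha,\\
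\Mm:&\quad F(Y\mid X)=F^B(Y\mid X)=m(X;\beta)\ \text{ for some }\beta .
\end{align*}
Here $x^*$ is a function of $x$ that includes an intercept, so for $f>0$ the first is the usual logistic model for $\pi^B$. Write $\eps_\beta=y-m(x;\beta)$. We estimate $\theta=(\alpha,\beta)$ by solving
\begin{equation}\label{e:nuis}
\FB(x^*)-\FA(\rho_\alpha x^*)=0,\qquad \FB(x^\dagger\eps_\beta)=0,
\end{equation}
where $x^\dagger$ is a function of $x$ with the dimension of $\beta$. These are the pseudo likelihood equations and, for a canonical generalised linear model, the likelihood equations. Let $\theta_0=(\alpha_0,\beta_0)$ solve \eqref{e:nuis} with $F$ and $F^B$ in place of $\FA$ and $\FB$. Let $\eps=\eps_{\beta_0}$, and let $\dot\rho$ and $\dot m$ be the gradients of $\rho_\alpha$ and $m(x;\beta)$ at $\theta_0$.

There are three sources of error:
\[
Z_A(u)=\sqrt n(\FA-F_N)(u),\qquad Z_B(u)=\sqrt n\{\FB(u)-F_N(\rho u)\},\qquad Z_0(u)=\sqrt n(F_N-F)(u).
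\]
Let $\|u\|=\sup|u(x,y)|/(1+|y|)$. Throughout, $C$ denotes a constant that does not depend on $n$. Every other quantity may depend on $n$. We assume the following conditions.
\begin{enumerate}
\item[C1.] $F(1+y^4)$, $1/F(S)$, $f$ and $\rho$ are at most $C$. For every $u$, $E\{Z_A(u)^2\}$ and $E\{Z_0(u)^2\}$ are at most $CF(u^2)$.
\item[C2.] There is a covariance form $Q$, with $Q(u):=Q(u,u)\le CF(u^2)$, and a symmetric bilinear estimator $\hat Q$ of it. Both $|E\{Z_A(u)Z_A(u')\}-Q(u,u')|$ and $E|\hat Q(u,u')-Q(u,u')|$ are at most $Cn^{-1/2}\|u\|\|u'\|$. Also $\sup_{\|u\|,\|u'\|\le1}|\hat Q(u,u')|=O_p(1)$.
\item[C3.] For non-random $u_n$ with $\|u_n\|=o(n^{1/6})$ and $Q(u_n)$ bounded,
$E(e^{iZ_A(u_n)}\mid\text{population})-e^{-Q(u_n)/2}\to0$ in probability.
\item[C4.] $\theta_0$ is unique and bounded, and $\hat\theta-\theta_0=O_p(n^{-1/2})$. The functions $x^*$ and $x^\dagger$ are bounded, as are $m$ and its first two derivatives within a fixed distance of $\beta_0$. The matrices $J_\alpha=F(x^*\dot\rho^\top)$ and $J_\beta=F^B(x^\dagger\dot m^\top)$ have bounded inverses.
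\item[C5.] If $f>0$ and $\Mm$ is the only correct model, the outcomes are independent given all the covariates, each with distribution $F(\cdot\mid X_i)$.
\end{enumerate}
Conditions C1--C3 say that design effects are bounded, that a standard variance estimator exists, and that a central limit theorem holds. Appendix~\ref{a:ver} verifies them for the designs used below. Conditional independence, as in C5, is also assumed for the model-design-based results of~\cite{Seaman}.

\section{DR contrasts and their variances}\label{s:contr}

A pair of functions $p=(u,g)$ defines the contrast $\hat\Delta(p)=\FA(u)+\FB(g)$, with expectation $\Delta(p)=F(u)+F^B(g)$. Put $\|p\|=\|u\|+\|g\|$. A contrast with expectation zero can be added to $\Haj$ to reduce its variance. With $a$ and $b$ ranging over bounded functions of $x$, define
\begin{align*}
\CC_\pi&=\{(-\rho g,\,g):\ \|g\|<\infty,\ F(g\dot\rho)=0\},\\
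\CC_m&=\{(a\eps,\,b\eps):\ F(a\dot m)+F^B(b\dot m)=0\},\\
\CC_{\pi m}&=\{(-\rho b\eps,\,b\eps)\}.
\end{align*}
The side conditions ensure that estimating $\theta$ has no first-order effect. Let $\CC$ equal $\CC_\pi$ if only $\Mp$ holds, $\CC_m$ if only $\Mm$ holds, $\CC_{\pi m}$ if both hold, and $\{0\}$ if neither does. When both hold, $\CC_{\pi m}\subset\CC_\pi\cap\CC_m$. The smaller space reflects the need to remain valid if either model fails slightly.

For $p\in\CC$, the error of $\Haj+\hat\Delta(p)$, multiplied by $\sqrt n$, is to first order
\[
W(p)=Z_A(\psi+u)+Z_B(g)+Z_0(u+\rho g).
\]
Its asymptotic variance (Lemma~\ref{l:clt} in Appendix~\ref{a:clt}) is
\begin{align}
V(p)&=Q(\psi+u)+F^B\{(1-f\rho)g^2\}+fF\{(u+\rho g)^2\}\label{e:V1}\\
&=Q(\psi+u)+F^B(g^2)+f\{F(u^2)+2F^B(ug)\}.\label{e:V2}
\end{align}
The second form can be estimated without a model for $\rho$. Let $\hat V(p)$ be \eqref{e:V2} with $\hat Q$, $\FA$, $\FB$ and $\hat\psi=S(y-\Haj)/\FA(S)$ plugged in. The H\'ajek estimator has variance $V_H=V(0)$. Define
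\begin{equation}\label{e:Vopt}
\Vopt=\inf_{p\in\CC}V(p).
\end{equation}

Seaman et al.\ combine $\Haj$ with their DR estimators $\hat\mu_{\rm KH2}$, which is analysed under either model, and $\hat\mu_{\rm PL2}$, which is analysed under $\Mp$. Appendix~\ref{a:src} shows that, under those assumptions, each combination minimises $V$ over a single line in $\CC$. Its variance is therefore at least $\Vopt$.

\section{Combining the outcomes from the two samples}\label{s:est}

The infimum in \eqref{e:Vopt} is over an infinite-dimensional space, and we do not know which space it is. One ridge regression deals with both difficulties.

Choose functions $\phi_k(x,y)$ and $\chi_k(x)$, $k\ge1$, with $\sum_k(\sup|\phi_k|+\sup|\chi_k|)<\infty$, whose linear spans are dense in $L^2$ of every finite measure on the respective spaces. Suitably scaled monomials in the arctangents of the coordinates will do. For $k\le K$, form three blocks of pairs:
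\[
\text{block }0:\ (-\rho_\alpha\chi_k\eps_\beta,\ \chi_k\eps_\beta);\qquad
\text{block }\pi:\ (-\rho_\alpha\phi_k,\ \phi_k);\qquad
\text{block }m:\ (\chi_k\eps_\beta,\ 0),\ (0,\ \chi_k\eps_\beta).
\]
List these as $p_j(\theta)$, $j\le4K$. Let $\hat\delta=(\hat\delta_0,\hat\delta_\pi,\hat\delta_m)$ have entries $\hat\Delta\{p_j(\hat\theta)\}$. The Euclidean lengths $|\hat\delta_\pi|$ and $|\hat\delta_m|$ measure the lack of fit of the two models. Write equations \eqref{e:nuis} as $\hat\Delta\{e(\theta)\}=0$, where $e(\theta)$ is a vector of pairs. To allow for the estimation of $\theta$, let
\begin{equation}\label{e:adj}
\hat p_j=p_j-\hat\Delta(\partial p_j/\partial\theta^\top)\{\hat\Delta(\partial e/\partial\theta^\top)\}^{-1}e,\qquad\text{evaluated at }\hat\theta .
\end{equation}

We scale each model's block by the lack of fit of the \emph{other} model:
\[
\hat\Lambda={\rm diag}\big(I_K,\ |\hat\delta_m|I_K,\ |\hat\delta_\pi|I_{2K}\big).
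\]
Let $\hat\eta$ minimise the quadratic function
\begin{equation}\label{e:ridge}
\hat V\Big\{\sum_j(\hat\Lambda\eta)_j\,\hat p_j\Big\}+\lambda|\eta|^2 .
\end{equation}
Set $\hat\eta=0$ instead if $|\hat\delta_\pi||\hat\delta_m|>\lambda$ or if there is no unique minimiser. The estimator is
\[
\opt=\Haj+\hat\eta^\top\hat\Lambda\hat\delta ,
\]
and $\hat V_{\rm opt}$ denotes the first term of \eqref{e:ridge} at $\hat\eta$.

\begin{theorem}\label{t:est}
Assume C1--C5, $K\to\infty$, $\lambda\to0$ and $n^{1/3}\lambda\to\infty$.
\begin{enumerate}
\item[(a)] Suppose that for each $n$ at least one of $\Mp$ and $\Mm$ holds. There are non-random $p_n\in\CC$, with $V(p_n)\le V_H$ and $\|p_n\|=o(n^{1/6})$, such that
\[
\sqrt n(\opt-\bar Y)=W(p_n)+o_p(1),\qquad \hat V_{\rm opt}=V(p_n)+o_p(1).
\]
If $\Vopt$ is bounded away from zero, then $(\opt-\bar Y)/(\hat V_{\rm opt}/n)^{1/2}\to N(0,1)$ in distribution.
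\item[(b)] Suppose that $f$, $F$, $\rho$ and $Q$ do not change with $n$. Whether both models, one model or neither is correct, $\sqrt n(\opt-\bar Y)\to N(0,\Vopt)$ in distribution and $\hat V_{\rm opt}\to\Vopt$ in probability.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{a:est}. It needs no smoothness of the optimal pair, no sample splitting, and no upper limit on $K$. Part (a) lets the distribution vary with $n$, so Wald intervals remain valid when one model is correct and the other is wrong by any amount, however small. If the domain size is known, one may start from the Horvitz--Thompson estimator instead. The theorem then holds, with the same proof, for $\psi=Sy/F(S)$ and $\hat\psi=Sy/\FA(S)$.

\section{Efficiency bound}\label{s:bound}

We now compare $\opt$ with arbitrary estimators, under two designs. In both there is a fixed number of strata, and $n_h$ clusters are sampled from stratum $h$, with $\sum_hn_h=n$ and $n_h/n$ fixed. Each sampled cluster yields a record $D$, containing its stratum and the weights $d_i$ and values $(X_i,Y_i)$ of its sampled members. Thus
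\[
\FA(u)=\frac1n\sum_{j=1}^nTu(D_j),\qquad Tu(D)=\sum_{i\in D}d_i\,u(X_i,Y_i),
\]
with $d_i=f/\pi_i^A$ when $f>0$. Let $P$ be the distribution of a cluster and its record, with the strata mixed in proportions $n_h/n$.

\paragraph{Design I (without replacement).}
Here $f>0$ is fixed. Stratum $h$ contains $J_h$ iid clusters, with $n_h/J_h\in(0,1)$ fixed. Simple random sampling without replacement is used at both stages. The second-stage sample is the whole cluster or has at least two members, and its size is determined by the stratum and the cluster size, which is recorded. The variables $(X,Y)$ take finitely many values, with $\Var(Y\mid X)>0$ and $0<\pi^B<1$. In each stratum the cluster size takes at least two and finitely many values. For each size, every composition of the $(X,Y)$ values occurring in the stratum has positive probability. The data are the unordered records and the unordered Sample B values.

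\paragraph{Design II (with replacement).}
Here $f=0$ and the records are iid within strata. This is the usual idealisation of a multistage survey with small first-stage fractions. Their distribution is arbitrary, except that record lengths are bounded and weights are bounded away from zero and infinity.

If $\Mm$ holds in Design II, we also assume that $F(Y^2\mid X)$ and $F^B(Y^2\mid X)$ are bounded and that each outcome has some noise of its own. Precisely, there are bounded functions $z_i(D)$ and $z^B(x,y)$ with
\begin{equation}\label{e:z}
E(z_i\mid D_{-i})=F^B(z^B\mid X)=0,\qquad E(z_iY_i\mid D_{-i})=F^B(z^BY\mid X)=1,
\end{equation}
where $D_{-i}$ is the record with $Y_i$ deleted. For binary $Y$, this holds if the corresponding conditional probabilities are bounded away from 0 and 1.

\medskip
A \emph{path} is a family $P_t=(1+ts_t)P$, $F^B_t=(1+tr_t)F^B$ in which $s_t$ has mean zero in each stratum and $(s_t,r_t)$ converges uniformly, as $t\to0$, to a bounded \emph{score} $(s,r)$. In Design I, $s_t$ is a function of the cluster, and the sampling design does not change. A path must satisfy $\Mp$ with parameter $\alpha_0+t\dot\alpha$ for all small $t$, or $\Mm$ with parameter $\beta_0+t\dot\beta$ for all small $t$. We call $\tilde\mu$ a \emph{regular DR estimator} if $\sqrt n(\tilde\mu-\bar Y)$ has one and the same limit distribution under $t=t_0/\sqrt n$, for every path and every $t_0$.

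\begin{theorem}\label{t:bound}
Consider Design I or II, with $P$ and $\rho$ fixed, under the conditions of Theorem~\ref{t:est}. Suppose that at least one of $\Mp$ and $\Mm$ holds. Then the limit distribution of every regular DR estimator has variance at least $\Vopt$. The estimator $\opt$ is regular and attains this bound.
\end{theorem}

The proof is in Appendices~\ref{a:paths} and~\ref{a:wor}. In Design I the samples overlap in a non-negligible, unobserved set of individuals, so the two samples are dependent and the data are not a collection of independent observations. The key step shows that no nonlinear function of the data can recover useful information about the overlap.

\section{Efficiency gain over the best weighted average}\label{s:gain}

As in Section 5 of~\cite{Seaman}, let $S\equiv1$ and let both models be correct. Choose $N$ so that $F(1)=1$. Suppose that, for some function $\sigma_A(x)$,
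\begin{equation}\label{e:dec}
Q(u+a\eps)=Q(u)+F(a^2\sigma_A)\quad\text{for all bounded functions $u$ and $a$ of $x$}.
\end{equation}
This holds in the setting of~\cite{Seaman}, where the outcomes are independent of each other and of selection given the covariates and design variables, and have conditional means $m(X_i;\beta_0)$. The residuals are then conditionally centred and uncorrelated, and $\sigma_A(x)$ is $f$ times the mean of $\eps^2(1-\pi^A)/\pi^A$ among individuals with $X=x$.

Put $\sigma_B=F(\eps^2\mid X)(1-f\rho)/\rho$ and $V_m=Q\{m(\cdot\,;\beta_0)-\mu\}$. Giving Sample B the weight $w(x)$ corresponds to the pair $(-w\eps,w\eps/\rho)\in\CC_{\pi m}$. By \eqref{e:V1}, its variance is
\begin{equation}\label{e:w}
V_m+F\{(1-w)^2\sigma_A+w^2\sigma_B\}.
\end{equation}
The choices $w=0$ and $w=1$ give the H\'ajek and DR variances, $V_H$ and $V_D$. The best constant $w$ gives the variance $V_{\rm comb}$ of Seaman et al.'s combined estimator, and their quantity $G$ is $V_m/V_H$. Assume $\sigma_A,\sigma_B>0$, and let
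\[
\kappa=\frac{\operatorname{ess\,sup}(\sigma_A/\sigma_B)}{\operatorname{ess\,inf}(\sigma_A/\sigma_B)}<\infty,\qquad R_\kappa=\frac{(1+\sqrt\kappa)^2}{2\sqrt\kappa}.
\]

\begin{theorem}\label{t:gain}
Under these assumptions, $\Vopt=V_m+F\{\sigma_A\sigma_B/(\sigma_A+\sigma_B)\}$, and
\[
\frac{\min(V_H,V_D)}{\Vopt}\le\frac1{G+(1-G)/R_\kappa},\qquad 1\le\frac{V_{\rm comb}}{\Vopt}\le\frac{R_\kappa}2 .
\]
The first bound is attained for every $\kappa\ge1$ and $G\in[0,1)$. The bound $R_\kappa/2$ is attained for every $\kappa$, with $G=0$. Moreover, $V_{\rm comb}=\Vopt$ if and only if $\kappa=1$.
\end{theorem}

The proof is in Appendix~\ref{a:gain}. At $\kappa=1$ the first bound is $2/(1+G)$, the ceiling of Seaman et al., and this is the only case in which their estimator is efficient. Table~\ref{tab} gives other values. For example, $\kappa=16$ if one group has four times the odds of another of entering Sample A, and a quarter of the odds of entering Sample B.

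\begin{table}[h]
\centering
\begin{tabular}{lccc}
\hline
 & $G=0$ & $G=0.3$ & $G=0.5$\\
\hline
Best weighted average, any $\kappa$ & 2.00 & 1.54 & 1.33\\
$\opt$, $\kappa=16$ & 3.13 & 1.91 & 1.52\\
$\opt$, $\kappa=100$ & 6.05 & 2.41 & 1.72\\
\hline
\end{tabular}
\caption{Largest asymptotic efficiency relative to the better of the H\'ajek and DR estimators.}\label{tab}
\end{table}

Clustering alone can produce a gain. Take Design II with one stratum and $k$ individuals per record, each with weight $1/k$. Let $X$ be constant within clusters, and let the outcomes have variance 1 and intra-cluster correlation $\varrho(X)$. Then \eqref{e:dec} holds with $\sigma_A=\{1+(k-1)\varrho\}/k$. With constant $\rho$, the formulae for iid samples recommend a constant weight, which is inefficient whenever $\varrho$ varies and $k>1$.

\section{Discussion}\label{s:disc}

We have determined the smallest variance of a regular DR estimator when the outcome is observed in two unlinked samples, and have shown that the factor of two comes from using a single combining weight. We note four limitations.

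First, optimality among all regular estimators is proved for Designs I and II. For other designs, Theorem~\ref{t:est} gives optimality over $\CC$. Design I is restricted to categorical variables because continuous values would reveal which individuals are in both samples.

Second, $\Mm$ restricts only conditional means. An analyst who makes further restrictions part of the model, such as non-informative weights, is solving a different problem and may obtain a smaller variance.

Third, when one model fits badly, $\opt$ gains precision by relying on the other. If both are wrong by fixed amounts it reverts to $\Haj$, in the manner of the pretest in~\cite{GY}. That protection is not uniform, and intervals may undercover when both models are wrong and one is only slightly so.

Fourth, our results are asymptotic, and we report no simulations. The choice of $\lambda$ and of the basis functions in finite samples remains to be studied.

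\appendix
\renewcommand\thesection{A\arabic{section}}
\renewcommand\theequation{A\arabic{equation}}
\setcounter{equation}{0}
\section*{Appendices}

By C1 and the conditional independence of the Sample B indicators,
\begin{equation}\label{e:mom}
F_N(u),\ \FA(u)\text{ and }\FB(u)\text{ each have variance at most }CF(u^2)/n .
\end{equation}
In particular, $\sqrt n(\Haj-\bar Y)=Z_A(\psi)+o_p(1)$, $\sqrt n(\bar Y-\mu)=Z_0(\psi)+o_p(1)$ and $\|\hat\psi-\psi\|=O_p(n^{-1/2})$. We also use Lindeberg's replacement bound: for independent centred $\omega_i$,
\begin{equation}\label{e:lind}
\Big|E\exp\Big(it\sum\omega_i\Big)-\exp\Big(-\tfrac12t^2\sum E\omega_i^2\Big)\Big|\le C|t|^3\sum E|\omega_i|^3 .
\end{equation}

\section{Normal approximation}\label{a:clt}

\begin{lemma}\label{l:clt}
Let $p_n=(u_n,g_n)\in\CC$ be non-random, with $\|p_n\|=o(n^{1/6})$ and $V(p_n)$ bounded. Then $Ee^{itW(p_n)}-e^{-t^2V(p_n)/2}\to0$ for every $t$.
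\end{lemma}

\begin{proof}
Given the population, $Z_B(g_n)$ is a sum of independent centred terms. By \eqref{e:mom}, its conditional variance is
\[
F_N\{\rho(1-f\rho)g_n^2\}=F^B\{(1-f\rho)g_n^2\}+O_p(n^{-1/2}\|g_n\|^2).
\]
Its third absolute moments sum to at most $n^{-1/2}F_N(\rho|g_n|^3)=o_p(1)$, so \eqref{e:lind} applies. For $f=0$, the same approximation follows from the characteristic function of a Poisson sum.

The samples are conditionally independent. Hence, by C3, the conditional characteristic function of $Z_A(\psi+u_n)+Z_B(g_n)$ is within $o_p(1)$ of a non-random normal one, whose variance is the sum of the first two terms of \eqref{e:V1}.

The remaining term $Z_0(h_n)$, where $h_n=u_n+\rho g_n$, is a function of the population. It vanishes unless $f>0$ and only $\Mm$ holds. In that case $F(h_n\mid X)=0$. By C5, $Z_0(h_n)$ is then a sum of independent centred terms given the covariates. Its conditional variance is $fF_N\{F(h_n^2\mid X)\}=fF(h_n^2)+o_p(1)$, and its third absolute moments sum to $O_p(n^{-1/2}\|h_n\|^3)$. Apply \eqref{e:lind} again and multiply.
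\end{proof}

\section{Proof of Theorem~\ref{t:est}}\label{a:est}

\paragraph{Linearisation.}
Define $\tilde p_j=(\tilde u_j,\tilde g_j)$ by \eqref{e:adj}, with $\Delta$ and $\theta_0$ in place of $\hat\Delta$ and $\hat\theta$. Let $\delta_j=\Delta\{p_j(\theta_0)\}=\Delta(\tilde p_j)$. Near $\theta_0$, the norms of $p_j(\theta)$ and of its first two derivatives are bounded by numbers whose sum over $j$ is at most $C$. The same is therefore true of $\|\tilde p_j\|$. Expanding \eqref{e:nuis} gives
\[
\hat\theta-\theta_0=-\{\Delta(\partial e/\partial\theta^\top)\}^{-1}\hat\Delta\{e(\theta_0)\}+O_p(n^{-1}).
\]
Expanding each $\hat\delta_j$, and summing the bounds from \eqref{e:mom} over $j$, now gives
\begin{equation}\label{e:lin}
\sum_j|\hat\delta_j-\hat\Delta(\tilde p_j)|=O_p(n^{-1}),\qquad
\sum_j\|\hat p_j-\tilde p_j\|=O_p(n^{-1/2}),\qquad
|\hat\delta-\delta|=O_p(n^{-1/2}),
\end{equation}
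whatever the value of $K$.

Write $V(\sum_j\gamma_j\tilde p_j)=V_H+2c^\top\gamma+\gamma^\top\Sigma\gamma$, and define $\hat V_H$, $\hat c$ and $\hat\Sigma$ likewise from $\hat V$ and the $\hat p_j$. By \eqref{e:V1}, $\Sigma$ is positive semidefinite, and its operator norm is at most $C$. By C2 and \eqref{e:mom}, the plug-in estimate of $\Sigma_{jk}$ based on $\tilde p_j$ and $\tilde p_k$ has mean absolute error at most $Cn^{-1/2}\|\tilde p_j\|\|\tilde p_k\|$. Replacing $\tilde p$ by $\hat p$ is controlled by \eqref{e:lin} and the uniform bound in C2. Summing over entries, and treating $c$ and $V_H$ in the same way,
\begin{equation}\label{e:mat}
\|\hat\Sigma-\Sigma\|_{\rm op}+|\hat c-c|+|\hat V_H-V_H|=O_p(n^{-1/2}).
\end{equation}

\paragraph{The valid blocks.}
By C4, a correct model has its true parameter at $\theta_0$. Suppose $\Mp$ holds. Then $\delta_0=0$ and $\delta_\pi=0$, and the $\beta$-derivatives of these blocks have expectation zero. The adjustment \eqref{e:adj} sends $(-\rho g,g)$ to $(-\rho\tilde g,\tilde g)$, where
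\begin{equation}\label{e:proj1}
\tilde g=g-F(g\dot\rho^\top)J_\alpha^{-1}x^* .
\end{equation}
So the adjusted blocks $0$ and $\pi$ lie in $\CC_\pi$.

Suppose $\Mm$ holds. Then $\delta_0=0$ and $\delta_m=0$, and the $\alpha$-derivatives of these blocks have expectation zero. The adjustment sends $(a\eps,b\eps)$ to $(a\eps,\tilde b\eps)$, where
\begin{equation}\label{e:proj2}
\tilde b=b-\{F(a\dot m^\top)+F^B(b\dot m^\top)\}J_\beta^{-1}x^\dagger .
\end{equation}
So the adjusted blocks $0$ and $m$ lie in $\CC_m$. If both models hold, block $0$ is unchanged by the adjustment and lies in $\CC_{\pi m}$.

\paragraph{Part (a).}
Let $\Lambda={\rm diag}(I,|\delta_m|I,|\delta_\pi|I)$ and $M=\Lambda\Sigma\Lambda$. Define
\[
\eta=-(M+\lambda I)^{-1}\Lambda c,\qquad p_n=\sum_j(\Lambda\eta)_j\tilde p_j .
\]
Thus $\eta$ minimises the population version of \eqref{e:ridge}. Comparison with $\eta=0$ gives $V(p_n)+\lambda|\eta|^2\le V_H$. Hence $|\eta|$ and $\|p_n\|$ are $O(\lambda^{-1/2})=o(n^{1/6})$.

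A block of $\eta$ is zero whenever that block of $\Lambda$ is zero. So block $\pi$ of $\eta$ can be non-zero only if $\Mm$ fails, in which case $\Mp$ holds; and symmetrically for block $m$. It follows that $p_n\in\CC$, and that $\eta_j\ne0$ implies $\delta_j=0$.

Under either model, $|\hat\delta_\pi||\hat\delta_m|=O_p(n^{-1/2})$. With probability tending to one this product is below $\lambda$. Also
\begin{equation}\label{e:small}
|\hat\Lambda\hat\delta|^2=|\hat\delta_0|^2+2|\hat\delta_\pi|^2|\hat\delta_m|^2=O_p(n^{-1}).
\end{equation}
Let $\hat M=\hat\Lambda\hat\Sigma\hat\Lambda$. By \eqref{e:lin} and \eqref{e:mat}, the differences $\hat\Lambda-\Lambda$, $\hat M-M$ and $\hat\Lambda\hat c-\Lambda c$ are $O_p(n^{-1/2})$ in norm. So, with probability tending to one, the eigenvalues of $\hat M+\lambda I$ exceed $\lambda/2$, and
\[
\hat\eta-\eta=-(\hat M+\lambda I)^{-1}\{\hat\Lambda\hat c-\Lambda c+(\hat M-M)\eta\}=O_p(n^{-1/2}\lambda^{-3/2})=o_p(1).
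\]
By \eqref{e:small}, $(\hat\eta-\eta)^\top\hat\Lambda\hat\delta=o_p(n^{-1/2})$. Since $\delta$ vanishes on the support of $\eta$, we have $\eta^\top(\hat\Lambda-\Lambda)\hat\delta=O_p(|\eta|/n)$. By \eqref{e:lin}, $\eta^\top\Lambda\hat\delta=\hat\Delta(p_n)+O_p(|\eta|/n)$. Therefore
\[
\opt=\Haj+\hat\Delta(p_n)+o_p(n^{-1/2}).
\]
As $\Delta(p_n)=0$, this is the stated expansion.

For the variance estimator, use $M\eta+\Lambda c=-\lambda\eta$ to obtain
\[
\hat V_{\rm opt}-V(p_n)=(\hat\eta-\eta)^\top M(\hat\eta-\eta)-2\lambda\eta^\top(\hat\eta-\eta)+O_p\{n^{-1/2}(1+|\hat\eta|^2)\}=o_p(1).
\]
Lemma~\ref{l:clt} and the inequality $V(p_n)\ge\Vopt$ complete the proof of (a).

\paragraph{Part (b).}
By density of the basis functions, $\delta_\pi=0$ for every $K$ only if $\Mp$ holds, and $\delta_m=0$ for every $K$ only if $\Mm$ holds. Both lengths are non-decreasing in $K$. If neither model holds, the product $|\hat\delta_\pi||\hat\delta_m|$ therefore exceeds $\lambda$ with probability tending to one. Then $\opt=\Haj$, and $\Vopt=V_H$ by definition.

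Otherwise, call block $\pi$, $m$ or $0$ \emph{active} according to whether only $\Mp$ holds, only $\Mm$ holds, or both hold. The active block of $\Lambda$ is bounded away from zero for large $n$. Any fixed finite combination $p$ of its adjusted pairs is thus available at a penalty of $O(\lambda)$, which gives $\limsup V(p_n)\le V(p)$.

These combinations are dense in $\CC$ in the norm of $L^2(F)\times L^2(F)$. To see this, approximate $g$ in $L^2(F)$, or $a$ and $b$ in $L^2\{(1+y^2)F\}$. The maps \eqref{e:proj1} and \eqref{e:proj2} are continuous in these norms and fix the elements of $\CC$. Since $V$ is continuous, $\limsup V(p_n)\le\Vopt$. The reverse inequality holds because $p_n\in\CC$. Part (a) and Lemma~\ref{l:clt} now give (b). \qed

\section{Weighted averages as elements of $\CC$}\label{a:src}

The estimator $\hat\mu_{\rm KH2}$ of~\cite{Seaman} satisfies
\[
\hat\mu_{\rm KH2}-\Haj=\{\FB(S\eps_\beta/\rho_\alpha)-\FA(S\eps_\beta)\}/\FA(S),
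\]
where $(\alpha,\beta)$ is chosen to make the gradient of the numerator zero~\cite{KH}. As in~\cite{Seaman}, suppose these estimates converge at rate $n^{-1/2}$, and to the true value for a correct model. Mark quantities evaluated at the limit by $*$. The difference is then $\hat\Delta(p)+o_p(n^{-1/2})$, with $p=(-S\eps_*,S\eps_*/\rho_*)/F(S)$. The limiting gradient equations are
\[
F^B(S\eps_*\dot\rho_*/\rho_*^2)=0,\qquad F(S\dot m_*)=F^B(S\dot m_*/\rho_*).
\]
Under $\Mp$ the first says that $p\in\CC_\pi$. Under $\Mm$ the second says that $p\in\CC_m$. Under both, $p\in\CC_{\pi m}$ directly.

Under $\Mp$, the expansion in Appendix A3 of~\cite{Seaman} gives $\hat\mu_{\rm PL2}-\Haj=\hat\Delta(-\rho g,g)+o_p(n^{-1/2})$. Their coefficient $b_2$ is defined by the equation $F(g\dot\rho)=0$, in its finite-population form. If $\Mm$ also holds, then $g=S\eps/\{\rho F(S)\}$.

In each case, an average whose weight converges to $w$ has asymptotic variance $V(wp)\ge\Vopt$.

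\section{Paths, regularity and the bound for Design II}\label{a:paths}

A superscript $\circ$ denotes centring within strata. For bounded $s$, define $\bar s$ by $F(u\bar s)=P(s\,Tu)$ for all $u$. Then $|\bar s|\le\sup|s|$ and $F_t=(1+t\bar s_t)F$. The derivative of $\mu$ along a path is $F(\psi\bar s)$.

In both designs, the complete data can be split into independent parts with bounded scores (for Design I, see Appendix~\ref{a:wor}). Taylor expansion shows that the log likelihood ratio at $t_0/\sqrt n$ is $t_0U_n-t_0^2\sigma^2/2+o_p(1)$, where the normalised score $U_n$ tends to $N(0,\sigma^2)$. We use Le Cam's third lemma \cite[Theorem 6.6]{vdV}: if $(\xi_n,U_n)\to(\xi,U)$ in distribution at $t=0$, then the limit distribution of $\xi_n$ at $t_0/\sqrt n$ is that of $\xi$ reweighted by $\exp(t_0U-t_0^2\sigma^2/2)$.

\paragraph{Regularity of $\opt$.}
Along a path in $\Mp$, the pair $(-\rho_{\alpha_0+t\dot\alpha}g,g)$ has expectation zero. Along a path in $\Mm$, so does $(a\eps_{\beta_0+t\dot\beta},b\eps_{\beta_0+t\dot\beta})$. Differentiating, and using the side conditions,
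\begin{equation}\label{e:orth}
F(u\bar s)+F^B(gr)=0\quad\text{for every $(u,g)\in\CC$ and every score $(s,r)$}.
\end{equation}
So $\Cov\{W(p_n),U_n\}$ equals $F(\psi\bar s)$ in Design II. In Design I it equals zero, because $W$ also subtracts $Z_0(\psi)$. Joint normality follows from \eqref{e:lind}, as $\|p_n\|=o(n^{1/6})$. By the third lemma, $\sqrt n(\opt-\bar Y)\to N(0,\Vopt)$ along every path. In Design II this is because the shift in the estimator equals the shift in the target.

\paragraph{A consequence of regularity.}
Let $\tilde\mu$ be regular. We may assume that its limit distribution has finite variance. Along a subsequence, $\sqrt n(\tilde\mu-\mu)$ and $\sqrt n(\bar Y-\mu)$ converge jointly with any finite set of normalised scores. Call their limits $\xi$ and $\xi_0$. Then, for each of those scores,
\begin{equation}\label{e:cov}
\Cov(\xi,U)=F(\psi\bar s).
\end{equation}
In Design II, regularity gives $E\{\xi\exp(t_0U-t_0^2\sigma^2/2)\}=E\xi+t_0F(\psi\bar s)$, and we differentiate at $t_0=0$. In Design I, the same argument gives $\Cov(\xi-\xi_0,U)=0$, while $\Cov(\xi_0,U)=F(\psi\bar s)$.

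\begin{lemma}\label{l:tan}
In Design II, let $\zeta=\zeta^\circ\in L^2(P)$ and $g\in L^2(F^B)$ satisfy $P(\zeta s)+F^B(gr)=0$ for every score. Then $(\zeta,g)$ is a limit in $L^2(P)\times L^2(F^B)$ of pairs $((Tu_k)^\circ,g_k)$ with $(u_k,g_k)\in\CC$.
\end{lemma}

\begin{proof}
Note that $P\{(Tu)^2\}\le CF(u^2)$.

Suppose $\Mp$ holds, so that $\rho$ is bounded away from zero. For any bounded $s=s^\circ$ and any $\dot\alpha$, take $P_t=(1+ts)P$ and $F^B_t=\rho_{\alpha_0+t\dot\alpha}F_t$. This path has $r=\bar s+\dot\alpha^\top\dot\rho/\rho$. Orthogonality gives
\begin{equation}\label{e:t1}
\zeta=-\{T(\rho g)\}^\circ,\qquad F(g\dot\rho)=0 .
\end{equation}

Suppose $\Mm$ holds. For any bounded $s=s^\circ$, bounded $r$ and any $\dot\beta$, let $v_t=m(x;\beta_0+t\dot\beta)-m(x;\beta_0)$ and take
\begin{align*}
P_t&=\Big\{1+ts+\sum_{i\in D}q_t(X_i)z_i\Big\}P,& q_t&=v_t\{1+tF(\bar s\mid X)\}-tF(\eps\bar s\mid X),\\
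F_t^B&=\{1+tr+q^B_t(X)z^B\}F^B,& q^B_t&=v_t\{1+tF^B(r\mid X)\}-tF^B(\eps r\mid X).
\end{align*}
By \eqref{e:z}, $z_i$ is orthogonal to every function of $D_{-i}$, including the other outcomes in the record. Hence, for bounded $a(x)$,
\[
F_t\{a(\eps-v_t)\}=F\{a(\eps-v_t)(1+t\bar s)\}+F(aq_t)=0,
\]
and similarly for $F_t^B$. So this family satisfies $\Mm$ exactly. It is a path, because $q_t/t$ and $q^B_t/t$ converge uniformly to the bounded functions $\dot\beta^\top\dot m-F(\eps\bar s\mid X)$ and $\dot\beta^\top\dot m-F^B(\eps r\mid X)$.

Since record lengths and inverse weights are bounded, $q\mapsto P\{\zeta\sum_iq(X_i)z_i\}$ is a bounded functional on the functions of $x$ in $L^2(F)$. Write it as $F(aq)$, and let $b=F^B(gz^B\mid X)$. Orthogonality to the score of this path reads
\[
P[s\{\zeta-T(a\eps)\}]+F^B\{r(g-b\eps)\}+\dot\beta^\top\{F(a\dot m)+F^B(b\dot m)\}=0 .
\]
As $s$, $r$ and $\dot\beta$ are arbitrary,
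\begin{equation}\label{e:t2}
\zeta=\{T(a\eps)\}^\circ,\qquad g=b\eps,\qquad F(a\dot m)+F^B(b\dot m)=0 .
\end{equation}

If only $\Mp$ holds, truncate $g$ in \eqref{e:t1} and restore the side condition by \eqref{e:proj1}. If only $\Mm$ holds, truncate $a$ and $b$ in \eqref{e:t2} and use \eqref{e:proj2}. If both hold, then $g=b\eps$ and $\zeta=-\{T(\rho b\eps)\}^\circ$, and we truncate $b$. In the last two cases the truncations converge because the conditional variances are bounded.
\end{proof}

\paragraph{The bound for Design II.}
In $L^2(P)\times L^2(F^B)$, let $\omega$ be the projection of $((T\psi)^\circ,0)$ onto the closed linear span of the scores. Equation \eqref{e:cov} extends by linearity to finite combinations of scores. The Cauchy--Schwarz inequality then shows that $\Var(\xi)$ is at least the squared norm of $\omega$.

The difference $\omega-((T\psi)^\circ,0)$ is orthogonal to every score. By Lemma~\ref{l:tan}, $\omega$ is a limit of pairs $(\{T(\psi+u_k)\}^\circ,g_k)$ with $(u_k,g_k)\in\CC$. Their squared norms are $V(u_k,g_k)\ge\Vopt$. \qed

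\section{The bound for Design I}\label{a:wor}

The following lemma uses the classical Fourier method for conditional limit theorems; see~\cite{Holst}.

\begin{lemma}\label{l:lat}
Let $(H_j,R_j)$ be independent and finitely valued, with $H_j$ an integer vector and $R_j$ a centred scalar. Suppose they form a fixed number of groups, each with a fixed common distribution and with size a fixed positive multiple of $n$. Let $H=\sum H_j$ and $R=\sum R_j$. If $\Cov(R,H)=0$, then $E|E(R\mid H)|=o(\sqrt n)$.
\end{lemma}

\begin{proof}
Subtract a point of its support from each $H_j$, and change to a basis of the lattice that the supports then generate. We may thus assume that each support contains $0$ and that together they generate $\mathbb Z^k$.

Let $\Phi_j(t)=E\exp\{it^\top(H_j-EH_j)\}$ for $t\in[-\pi,\pi]^k$. Consider the product of one $|\Phi_j|$ from each group. It equals 1 only if $t^\top z\in2\pi\mathbb Z$ for all $z\in\mathbb Z^k$, that is, only at $t=0$. Near zero it is at most $1-c|t|^2$ for some $c>0$, because the supports span $\mathbb R^k$. Hence $\prod_{l\ne j}|\Phi_l(t)|\le\exp(-c'n|t|^2)$ for some $c'>0$, all $j$ and all large $n$. Next,
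\[
E[R_j\exp\{it^\top(H_j-EH_j)\}]=it^\top\Cov(H_j,R_j)\,\Phi_j(t)+O(|t|^2).
\]
Multiply by $\prod_{l\ne j}\Phi_l(t)$ and sum over $j$. The leading terms cancel, since $\Cov(R,H)=0$. This leaves
\[
|E(Re^{it^\top H})|\le Cn|t|^2\exp(-c'n|t|^2).
\]
Fourier inversion gives $|E(R\,1_{H=z})|\le Cn^{-k/2}$ for every $z$.

For $L\ge1$, the points with $|z-EH|\le L\sqrt n$ therefore contribute at most $CL^k$ to $E|E(R\mid H)|$. The others contribute at most $C\sqrt n/L$, by the Cauchy--Schwarz and Chebyshev inequalities. Divide by $\sqrt n$, and let $n\to\infty$ and then $L\to\infty$.
\end{proof}

\paragraph{Reduction to a linear statistic.}
Clusters are iid within strata, so we may suppose that the first $n_h$ in stratum $h$ are the sampled ones. The complete outcome of a cluster consists of its composition, its subsample if any, and its Sample B members. These outcomes are independent and finitely valued. They fall into iid groups defined by stratum and by whether the cluster is sampled.

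Let $\Xi$ be the Gaussian limit of the centred and normalised counts of complete outcomes in these groups. Every score limit $U$ is a linear function of $\Xi$, and so is $\xi_0$. The observed data amount to the vector $H$ of counts of record types and of Sample B values. This is a sum of cluster contributions, and its normalised limit $H^*$ is also linear in $\Xi$. Pass to a subsequence along which $(\xi,\Xi)$ is a joint limit.

Let $R^*$ be any linear function of $\Xi$ that is uncorrelated with $H^*$. It is the limit of $R/\sqrt n$ for a sum $R$ as in Lemma~\ref{l:lat}, since the normalised covariances do not depend on $n$. Because $\tilde\mu$ is a function of $H$, the lemma and uniform integrability give $E\{h(\xi)R^*\}=0$ for every bounded continuous $h$. Hence $E(R^*\mid\xi)=0$ and $\Cov(\xi,R^*)=0$.

The projection $\ell$ of $\xi$ onto the linear span of $\Xi$ is thus a linear function of $H^*$. In other words, $\ell$ is the normalised limit of $n^{-1}\sum_j\zeta(D_j)+\FB(g)$ for some $\zeta$ and $g$. Since $\xi-\ell$ is uncorrelated with $\Xi$,
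\begin{equation}\label{e:red}
\Var(\xi-\xi_0)\ge\Var(\ell-\xi_0).
\end{equation}
The covariance of a statistic with a score is the derivative of its mean. So \eqref{e:cov} becomes
\begin{equation}\label{e:unb}
P(s\zeta)+F^B(gr)=F(\psi\bar s)\quad\text{for every score }(s,r).
\end{equation}

\paragraph{Identifying $\zeta$.}
Let $\tau u=E(Tu\mid\text{cluster})$. Within a stratum, this is a constant multiple of the cluster total of $u$. If $s=s^\circ$ is orthogonal to every $\tau u$, then $P_t=(1+ts)P$ with $\rho$ unchanged leaves $F$ and $F^B$ unchanged, and so is a path. By \eqref{e:unb}, $P(s\zeta)=0$ for all such $s$. Hence $E(\zeta\mid\text{cluster})=\tau(\psi+u)$ for some $u$, up to stratum constants, which we absorb into $\zeta$.

Fix a stratum and a cluster size. Then $\zeta-T(\psi+u)$ is a symmetric function of the subsample, with mean zero for every composition. Average over compositions made of iid draws from an arbitrary distribution on the stratum's values. The result is a homogeneous polynomial in the probabilities that vanishes identically, so its coefficients are zero. Thus $\zeta=T(\psi+u)$, and \eqref{e:unb} reduces to
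\begin{equation}\label{e:fin}
F(u\bar s)+F^B(gr)=0\quad\text{for every score }(s,r).
\end{equation}

\paragraph{Identifying $(u,g)$.}
The map $u\mapsto(\tau u)^\circ$ is injective: compare two clusters of different sizes, each made of copies of a single value. Its adjoint $s\mapsto\bar s$ therefore has a linear right inverse. So every small perturbation of $F$ is produced by a perturbation of $P$. Every small perturbation of $F^B$ is then produced by choosing $\rho$, as $0<\pi^B<1$.

We may therefore use in \eqref{e:fin} the paths from the proof of Lemma~\ref{l:tan}, written for single individuals. That is, take $P=F$, $T$ the identity, no centring, $z_1=\eps/F(\eps^2\mid X)$ and $z^B=\eps/F^B(\eps^2\mid X)$. Equations \eqref{e:t1} and \eqref{e:t2} then say that $(u,g)\in\CC$, since all functions are now bounded.

Finally, $\ell-\xi_0$ is the limit of $W(u,g)$. By Lemma~\ref{l:clt} its variance is $V(u,g)\ge\Vopt$. Together with \eqref{e:red}, this completes the proof of Theorem~\ref{t:bound}. \qed

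\section{Proof of Theorem~\ref{t:gain}}\label{a:gain}

Minimising \eqref{e:w} pointwise gives $w=\sigma_A/(\sigma_A+\sigma_B)$ and $\Vopt=V_m+c$, where $c=F\{\sigma_A\sigma_B/(\sigma_A+\sigma_B)\}$. Let $r=\sigma_A/\sigma_B$. Let $r_+$ and $r_-$ be the means of $r$ and $1/r$ under the probability measure proportional to $\{\sigma_A\sigma_B/(\sigma_A+\sigma_B)\}F$. Then
\[
F(\sigma_A)=c(1+r_+),\qquad F(\sigma_B)=c(1+r_-).
\]
If $r\in[l,\kappa l]$, then $r+\kappa l^2/r\le(1+\kappa)l$. Taking means and applying the arithmetic--geometric mean inequality gives Kantorovich's inequality
\[
\sqrt{r_+r_-}\le\frac{1+\kappa}{2\sqrt\kappa}=R_\kappa-1 .
\]
Also $r_+r_-\ge1$, with equality if and only if $r$ is constant.

Let $A=\min\{F(\sigma_A),F(\sigma_B)\}$. Then $A\le cR_\kappa$ and $A\le(1-G)V_H$. Hence
\[
\frac{\min(V_H,V_D)}{\Vopt}\le\frac{V_m+A}{V_m+A/R_\kappa}\le\frac1{G+(1-G)/R_\kappa},
\]
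because the middle expression is non-decreasing in $A$. Minimising \eqref{e:w} over constants gives
\[
\frac{V_{\rm comb}-V_m}{c}=\frac{(1+r_+)(1+r_-)}{2+r_++r_-}=1+\frac{r_+r_--1}{2+r_++r_-}\le\frac{1+\sqrt{r_+r_-}}2\le\frac{R_\kappa}2 .
\]
This proves the second pair of inequalities and the condition for $V_{\rm comb}=\Vopt$.

For sharpness, take iid individuals with $X$ equally likely to be 0 or 1, $Y=m(X)+N(0,1)$, and saturated models. Draw both samples by Poisson sampling. Let the odds of inclusion at $X=0$ and $X=1$ be $(o\sqrt\kappa,\,o)$ for Sample A and $(o,\,o\sqrt\kappa)$ for Sample B, for any $o>0$. Then $r$ takes the values $\kappa^{\pm1/2}$, and $F(\sigma_A)=F(\sigma_B)=cR_\kappa$. The first bound is therefore an equality, and so is the bound $R_\kappa/2$ when $V_m=0$. Varying $m(1)-m(0)$ gives every $G\in[0,1)$. \qed

\section{Verification of the design conditions}\label{a:ver}

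Assume the bounds on $F$, $f$ and $\rho$ in C1. In both designs, Jensen's inequality gives $P(|Tu|^k)\le CF(|u|^k)$ for $1\le k\le4$.

In Design II, $Z_0=0$ and $Q(u)=\sum_h(n_h/n)\Var_h(Tu)$. Take $\hat Q$ to be the corresponding sum of sample covariances. Conditions C1 and C2 follow from the second and fourth moment bounds, and C3 follows from \eqref{e:lind}. Poisson sampling of iid individuals, with probabilities bounded away from zero, is handled in the same way, using the Horvitz--Thompson variance estimator.

In Design I, with $f_h=n_h/J_h$,
\[
Q(u)=\sum_h\frac{n_h}n\big[(1-f_h)\Var_h(Tu)+f_hE_h\{\Var(Tu\mid\text{cluster})\}\big].
\]
The usual two-stage estimator replaces the first term by a sample variance and the second by a mean of unbiased within-cluster estimates. The sampled clusters are iid within strata, so C1 and C2 follow as before.

For C3, first apply \eqref{e:lind} to the second-stage error, given the population and the sampled clusters. Its conditional variance is within $O_p(n^{-1/2}\|u_n\|^2)$ of its expectation. For the first stage we use the following consequence of H\'ajek's theorem~\cite{Hajek}. The standardised mean of a simple random sample from $a_1,\dots,a_J$, with fixed sampling fraction in $(0,1)$, is asymptotically normal if $\sum|a_j-\bar a|^3=o[\{\sum(a_j-\bar a)^2\}^{3/2}]$.

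Pass to a subsequence along which each stratum's first-stage variance converges. If the limit is zero, that stratum's first-stage error is negligible. Otherwise the ratio of the two sides of H\'ajek's condition is $O_p(n^{-1/2}\|u_n\|^3)=o_p(1)$. This gives C3.

\end{document}
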